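# Value Iteration Can Be Fast-Forwarded with One Long Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration needs $N$ iterations to solve a Markov decision process (MDP) with horizon $N$, and its choices of action can change up to the last one. We show that nearly all of these iterations can be replaced by a single linear extrapolation. Suppose that every action has a constant probability of leaving the state unchanged, and that every policy settles into its recurrent classes in time $\tau$. Then $\tilde O(\tau^3)\log(N/\epsilon)$ ordinary iterations, with one long step in the middle, reproduce the $N$th iterate to within $\epsilon$. The bound holds for multichain problems and every discount factor, and it depends neither on the number of states nor on gaps between rewards. Without the first assumption, the approximation problem is NP-hard even for polynomial $\tau$. We also answer a question of Madani by showing that plain value iteration finds an optimal cycle of a discounted deterministic MDP in $n^2$ iterations.

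## 1 Introduction

Value iteration repeatedly applies the Bellman operator $L$ of an MDP to a vector $x_0$. The iterate $x_N=L^Nx_0$ is the optimal value of the problem with horizon $N$ and terminal reward $x_0$ [Put94]. Computing it this way takes pseudo-polynomial time, since $N$ can be written with $\log N$ bits. On deterministic MDPs (DMDPs) repeated squaring avoids this cost [PT87]. On stochastic MDPs, determining the action chosen in the $N$th iteration is EXPTIME-complete [BKN+19].

Madani [Mad02] found that on average reward DMDPs the slowness of value iteration is confined to part of the graph. With $n$ states, an optimal cycle forms within $O(n^2)$ iterations, although other states may switch actions exponentially late. He asked how far such behavior extends, and noted that stochastic problems can be slow even on their cycles.

In this paper we establish a form of this phenomenon for stochastic MDPs, and use it to skip the late iterations altogether. In the undiscounted case our result reads

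$$
L^Nx_0\;\approx\;L^k\Big(x_k+(N-2k)(x_{k+1}-x_k)\Big). \tag{1}
$$

If $\|x_1-x_0\|\le1$, the error is at most $\epsilon$ in every state for

$$
k=O\Big(\big(\tau^2/\theta+\tau^3\log^3(2\tau)\big)\log(2N/\epsilon)\Big).
$$

Here $\theta$ is a lower bound on the probability that an action leaves the state unchanged. The *settling time* $\tau$ depends only on the transition probabilities. It is bounded by a hitting time, and also by a mixing time up to a logarithmic factor. Policies may have many recurrent classes, with different average rewards. For bounded $\tau$ and $1/\theta$, finite-horizon MDPs are therefore solved in time linear in their size and logarithmic in the horizon and the accuracy. Theorem 4.4 gives the statement for every discount factor, including infinite horizons.

The extrapolated vector inside (1) can be very inaccurate. A state that would have switched to a better action during the skipped iterations may be undervalued by an amount of order $N$. Two facts make (1) true nevertheless.

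* The value of each state becomes *convex in the number of iterations*, up to an exponentially decaying error. Hence the long step does not overshoot.
* An optimal controller soon leaves the states that the long step undervalues. Hence the last $k$ iterations repair the error.

Extrapolation is classical when the iteration contracts differences between states, so that all values grow at a common rate [Mac66, MW77, Ber95]. For multichain problems, Schweitzer and Federgruen [SF79] prove asymptotic geometric convergence, whose onset depends on the rewards. Recent nonasymptotic multichain bounds concern the average reward and decay as $1/k$ [LR25, ZC25]. For finite horizons, the algorithms of [SWWY18] take time polynomial in $N$. The decomposition of [SX20] has a horizon-independent loss under a diameter assumption, but does not give arbitrary accuracy. We know of no earlier bound for multichain finite-horizon problems that is logarithmic in both $N$ and $1/\epsilon$ uniformly in the rewards.

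Several of our tools have precedents. Short steps followed by a long one are used in projective integration of stiff differential equations [GK03]. The algorithm of [MTZ10] for discounted DMDPs also extrapolates between two rounds of dynamic programming. Our convexity proof is a two-point maximum principle in the spirit of [AC11], and Section 4 follows a stochastic version of Madani's history walks.

Section 2 fixes notation. Section 3 proves convexity, and Section 4 proves the main theorem. Section 5 answers Madani's question on discounted DMDPs. Section 6 shows that the assumptions matter, and Section 7 lists open problems.

## 2 Preliminaries

An MDP has $n$ states, each with finitely many actions. Action $e$ has a reward $r(e)$ and a next-state distribution $P_e$, written as a row vector. The discount is $\beta\in(0,1]$, and

$$
(Lx)(u)=\max_{e\text{ at }u}\; r(e)+\beta P_ex .
$$

One application of $L$ takes $O(m)$ operations, where $m$ is the number of nonzero transition probabilities. Vector inequalities hold statewise, scalars stand for constant vectors, and $\|\cdot\|$ is the maximum norm. The map $L$ is monotone and $\beta$-Lipschitz.

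Put $x_t=L^tx_0$, $\Delta_t=x_t-x_{t-1}$, and $c_t=\sum_{0\le i<t}\beta^i$. We scale the rewards and $x_0$ so that $\|\Delta_1\|\le1$. Then $\|\Delta_t\|\le\beta^{t-1}$. When $\beta<1$, we write $x_\infty$ for the fixed point of $L$, and $c_\infty=1/(1-\beta)$. Note that $c_{t+1}=1+\beta c_t$ and that $c_t/t$ is nonincreasing.

A *policy* fixes one action at each state, and we refer to it by its transition matrix $P$. It is *visited* in iteration $t$ if it attains the maximum in $x_t=Lx_{t-1}$. Ties may be broken arbitrarily. Trying the same actions in the neighboring iterations gives

$$
\Delta_{t+1}\ge\beta P\Delta_t,\qquad\text{and}\qquad \Delta_t\le\beta P\Delta_{t-1}\ \text{ if }t\ge2. \tag{2}
$$

For $0<\theta\le1/2$, the MDP is *$\theta$-lazy* if each action stays at its state with probability at least $\theta$.

A *stationary measure* of $P$ is a nonnegative row vector $\mu$, possibly zero, with $\mu P=\mu$. An integer $\tau\ge1$ is a *settling time* of the MDP if, for every policy $P$ and every $i\ge0$, each row of $\sum_{l<i}P^l$ dominates some stationary measure of $P$ of total mass at least $(i-\tau)/2$. In words, after a delay of $\tau$ steps, half of the expected visits are accounted for by stationary behavior. This is a multichain relative of the fill times in [LW98]. The next lemma shows in particular that every finite MDP has a settling time.

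**Lemma 2.1**

*(a) Suppose that for every policy, and every set $U$ containing one state of each of its recurrent classes, the expected time to reach $U$ is at most an integer $H\ge1$. Then $H$ is a settling time. In particular, $n$ is a settling time of any DMDP.*

*(b) Let $P^\infty$ be the Cesàro limit of the powers of $P$. Suppose that for every policy $\|P^t-P^\infty\|\le1/2$, and that the positive entries of $P^\infty$ are at least $\pi_0$. Then $t\lceil\log_2(2/\pi_0)\rceil$ is a settling time.*

*(c) If $\tau$ is a settling time and every $P$ is replaced by $P'=(1-\sigma)I+\sigma P$, with $0<\sigma\le1$, then $\lceil\tau/\sigma\rceil$ is a settling time.*

**Proof.** (a) Take row $u$ of $\sum_{l<i}P^l$. For each recurrent class, subtract the largest multiple of its stationary distribution that leaves the row nonnegative. The remainder $\nu$ vanishes on a set $U$ as in the statement, and $\nu(I-P)=\mathbf 1_u-P^i(u,\cdot)\le\mathbf 1_u$. Let $\hat P$ be $P$ restricted to the complement of $U$. On that complement, $\nu\le\mathbf 1_u+\nu\hat P$. Since $\hat P^j\to0$, we get $\nu\le\mathbf 1_u\sum_j\hat P^j$, which has mass at most $H$. The subtracted measure has mass at least $\max(0,i-H)\ge(i-H)/2$.

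(b) We have $P^{jt}-P^\infty=(P^t-P^\infty)^j$, and $\|P^l-P^\infty\|$ is nonincreasing in $l$. So $P^l\ge P^\infty/2$ from the stated time on. The rows of $P^\infty$ are stationary distributions.

(c) The stationary measures do not change. If $B$ is binomial with parameters $i$ and $\sigma$, then $\sum_{l<i}(P')^l=\sigma^{-1}\,\mathbb E\sum_{l<B}P^l$, as an identity of polynomials in $P$. Each row therefore dominates a stationary measure of mass at least $(\sigma i-\tau)/(2\sigma)$. □

Settling times enter our proofs only through the following fact.

**Lemma 2.2** *Let $P$ be a policy and $M\ge0$. If $g\le M$, and $g\le f-Pf$ for some vector $f$, then $\sum_{l<i}P^lg\le M(i+\tau)/2$ for all $i$.*

**Proof.** The vector $M-g$ is nonnegative. For a stationary measure $\mu$ we have $\mu g\le0$, so $\mu(M-g)$ is at least $M$ times the mass of $\mu$. Hence $\sum_{l<i}P^l(M-g)\ge M(i-\tau)/2$. □

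## 3 Convexity of Value Iteration in Time

In this section and the next, the MDP is $\theta$-lazy with settling time $\tau$. We show that $\Delta_{t+1}\ge\beta\Delta_t$ up to an exponentially small error. For $\beta=1$ this says that $x_t(u)$ is nearly convex in $t$.

We measure how far an extrapolation over $j$ steps overshoots. Laziness relates the overshoot at distance $j$ to earlier overshoots at distances $j-1$, $j$ and $j+1$. The settling time supplies a boundary condition at distance $R=8\tau$.

For a sequence of vectors $z=(z_t)$, define the *overshoot*

$$
Dz(t,j)=z_t+\beta c_j(z_t-z_{t-1})-z_{t+j}.
$$

Thus $Dz(t,0)=0$ and $Dx(t,1)=\beta\Delta_t-\Delta_{t+1}$. Put $a_j=c_j/c_{j+1}$.

**Lemma 3.1** *For every sequence $z$ and $j\ge1$,*

$$
a_j\,Dz(t,j)+Dz(t-1,j)=a_j\,Dz(t-1,j+1)+Dz(t,j-1).
$$

**Proof.** The final terms of the four overshoots cancel. The left side minus the right side is then

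$$
\big(a_j(1+\beta c_j)-(1+\beta c_{j-1})\big)(z_t-z_{t-1})+\beta(c_j-a_jc_{j+1})(z_{t-1}-z_{t-2}).
$$

Both coefficients vanish, because $a_jc_{j+1}=c_j$. □

We compare overshoots with the function

$$
q(j)=\sum_{i=1}^jc_i\Big(1-\frac{i-1}{4R}\Big),\qquad0\le j\le R .
$$

It satisfies $q(1)=1$ and $\frac34\sum_{i\le j}c_i\le q(j)\le Rc_j$. For $1\le j<R$,

$$
a_j\big(q(j+1)-q(j)\big)+q(j-1)=q(j)-\frac{c_j}{4R}\le\Big(1-\frac1{4R^2}\Big)q(j). \tag{3}
$$

For $t\ge1$, let $M_t$ be the least nonnegative number with $Dx(t,j)\le M_tq(j)$ for all $0\le j\le R$. Set $\rho=1-\theta/(512\tau^2)$.

**Lemma 3.2** *Let $t\ge3$ and $M=\max(M_{t-1},M_{t-2})$. Then $Dx(t,j)\le\rho Mq(j)$ for $1\le j<R$.*

**Proof.** Write each policy as $P=\theta I+(1-\theta)Q$ with $Q$ stochastic, and put $w_s=x_s-\beta\theta x_{s-1}$. Then

$$
w_s(u)=\max_{e\text{ at }u}\;r(e)+\beta(1-\theta)Q_ex_{s-1}.
$$

Let $s\in\{t-1,t\}$ and $0\le i\le R$. In $Dw(s,i)=(1+\beta c_i)w_s-\beta c_iw_{s-1}-w_{s+i}$, use the policy visited in iteration $s$ for all three terms. It gives $w_s$ exactly, and gives lower bounds on $w_{s-1}$ and $w_{s+i}$. The rewards cancel, so

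$$
Dw(s,i)\le\beta(1-\theta)\,Q\,Dx(s-1,i)\le(1-\theta)Mq(i). \tag{4}
$$

Now $x_s=w_s+\beta\theta w_{s-1}+\beta^2\theta^2x_{s-2}$ for $s\ge2$. Applying $D$, and then Lemma 3.1 to $w$, gives

$$
\begin{aligned}
Dx(t,j)={}&(1-\beta\theta a_j)\,Dw(t,j)+\beta\theta a_j\,Dw(t-1,j+1)\\
&+\beta\theta\,Dw(t,j-1)+\beta^2\theta^2\,Dx(t-2,j).
\end{aligned}
$$

All coefficients are nonnegative. By (4), (3) and $\beta\le1$, the right side is at most

$$
Mq(j)\Big[(1-\theta)\Big(1+\theta-\frac\theta{4R^2}\Big)+\theta^2\Big]
=Mq(j)\Big[1-\frac{\theta(1-\theta)}{4R^2}\Big]\le\rho Mq(j).\qquad\square
$$

**Lemma 3.3** *For $t\ge2$, $Dx(t,R)\le\frac56M_{t-1}q(R)$.*

**Proof.** Let $P$ be visited in iteration $t$, and let $M=M_{t-1}$. We have $\beta\Delta_{t-1}\le\Delta_t+M$, so (2) gives $\Delta_t-P\Delta_t\le M$. By Lemma 2.2, $\Delta_t-P^i\Delta_t\le M(i+\tau)/2$. Keeping $P$ for $R$ more iterations shows that $x_{t+R}\ge x_t+\sum_{i=1}^R\beta^iP^i\Delta_t$. Therefore

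$$
Dx(t,R)\le\sum_{i=1}^R\beta^i(\Delta_t-P^i\Delta_t)\le\frac M2\sum_{i=1}^R\beta^i(i+\tau).
$$

Here $i\beta^i\le c_i$. Also $\sum_{i=1}^R\beta^i\le c_R\le\frac2R\sum_{i=1}^Rc_i$, because $c_i\ge ic_R/R$. The bound is thus at most $\frac58M\sum_{i=1}^Rc_i\le\frac56Mq(R)$. □

**Theorem 3.4** *In a $\theta$-lazy MDP with settling time $\tau$, for every $t\ge1$,*

$$
\Delta_{t+1}\ \ge\ \beta\Delta_t-3\Big(1-\frac\theta{512\tau^2}\Big)^{\lfloor(t-1)/2\rfloor}.
$$

**Proof.** We have $Dx(t,j)=\sum_{i=1}^j(\beta^i\Delta_t-\Delta_{t+i})\le2c_j\le3q(j)$, so $M_1,M_2\le3$. Lemmas 3.2 and 3.3 give $M_t\le\rho\max(M_{t-1},M_{t-2})$ for $t\ge3$. Finally, $\beta\Delta_t-\Delta_{t+1}\le M_t$. □

## 4 An Algorithm Based on One Long Step

The algorithm is shown in Fig. 1. For $N\ge2k$ it returns

$$
F(N)=L^k\big(x_k+c_{N-2k}\,\Delta_{k+1}\big).
$$

Shorter horizons are handled by ordinary value iteration. The step sizes are fixed in advance, and in the long step each state uses only its own value and its own increment.

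> 1. Starting from $x=x_0$, repeat $k$ times: $x\leftarrow Lx$.
> 2. Take the long step $x\leftarrow x+c_{N-2k}(Lx-x)$.
> 3. Repeat $k$ times: $x\leftarrow Lx$. Return $x$.

Figure 1: Fast-forwarded value iteration.

Theorem 3.4 shows that step 2 barely overshoots. To control its undershoot, we define a quantity $\Lambda$ that records how much the growth rate of a state has increased since iteration $k$. We show that $\Lambda$ is nearly a supermartingale along optimal trajectories (Lemma 4.1), and that it cannot stay close to a positive constant (Lemma 4.2). It must then die out quickly (Lemma 4.3).

### 4.1 Histories of Convex Value Iteration

Let $S$ be the least positive integer with $32(S+1)\big(1-\frac1{2\tau}\big)^S\le1$. Then $S=O(\tau\log(2\tau))$. Put $\zeta=1/(20480S^2)$. Throughout this subsection we assume that $\delta\in(0,1)$ satisfies

$$
2k<N\le1/\delta,\qquad\beta^{N-1}\ge\delta, \tag{5}
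$$

$$
3\rho^{\lfloor k/2\rfloor}\le\delta^{15},\quad(1-\zeta)^{\lfloor k/(2S)\rfloor}\le\delta^4,\quad k\ge1/\zeta,\quad k\ge3(S+1)\ln(1/\delta). \tag{6}
$$

These imply $\delta\le\zeta$, $S\le1/\delta$ and $k\ge40(S+1)$. Since $\beta^k\ge\delta$, they also imply $\beta^{-(S+1)}\le e^{1/3}$, and hence $\beta\ge1/2$.

We count time from iteration $k$. Put $K=N-k$, $J=N-2k$ and $\eta=\delta^{14}$. Let $P_t$ be the policy visited in iteration $k+t$. For $t\ge1$ define

$$
y_t=x_{k+t}-x_k,\qquad p_t=\beta^{-(t-1)}\Delta_{k+t}+t\eta,\qquad\bar p_t=\frac1{c_t}\sum_{i=1}^t\beta^{i-1}p_i .
$$

The term $t\eta$ absorbs the error in Theorem 3.4. By that theorem, (5) and (6),

$$
p_1\le p_2\le\dots\le p_{K+1}.
$$

For $1\le t\le K$, set

$$
\Lambda_t=c_t(p_{t+1}-\bar p_t)=\sum_{i=1}^t\beta^{i-1}(p_{t+1}-p_i).
$$

The last expression shows that $\Lambda_t$ is nondecreasing in $t$, and that

$$
0\le p_{t+1}-p_1\le\Lambda_t\le3N. \tag{7}
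$$

The *history* from $(u,t)$ is the random walk $X_0=u,X_1,\dots$ whose successive steps use $P_t,P_{t-1},\dots$. It is the trajectory of an optimal controller with $k+t$ stages to go.

**Lemma 4.1** *For $2\le t\le K$,*

$$
\bar p_t\le P_t\bar p_{t-1}+3\eta N\qquad\text{and}\qquad P_t\Lambda_{t-1}\le\Lambda_t+3\eta N^2 .
$$

**Proof.** The policy $P_t$ is optimal in iteration $k+t$ and available in iteration $k+1$. Hence $y_t\le y_1+\beta P_ty_{t-1}$. We also have $y_1\le p_1\le\bar p_t$, and $y_s\le c_s\bar p_s\le y_s+\eta Nc_s$ for $s\le K$. Combining these,

$$
c_t\bar p_t\le\bar p_t+\beta c_{t-1}P_t\bar p_{t-1}+\eta Nc_t .
$$

Since $c_t-1=\beta c_{t-1}\ge c_t/3$, the first claim follows. By (2), $P_tp_t\le p_{t+1}$. Therefore

$$
P_t\Lambda_{t-1}=c_{t-1}P_t(p_t-\bar p_{t-1})\le c_{t-1}(p_{t+1}-\bar p_t+3\eta N)\le\Lambda_t+3\eta N^2.\qquad\square
$$

The next lemma is the main step. If $\Lambda$ stayed near a positive constant along a history, we could build a potential on the states, independent of time, that rises steadily along it. The settling time rules this out.

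**Lemma 4.2** *Let $k/2\le t\le K$, and suppose $\lambda=\Lambda_t(u)\ge\delta^8$. Along the history from $(u,t)$, put $Y_s=\Lambda_{t-s}(X_s)/\lambda$. Then $\mathbb E|Y_s-1|\ge1/(32S)$ for some $1\le s\le S$.*

**Proof.** Let $I=\{t-S,\dots,t\}$, and define

$$
\omega_i=\frac1{c_i}-\frac1{c_{i+1}}=\frac{\beta^i}{c_ic_{i+1}},\qquad\phi_i=\bar p_i+\frac\lambda{c_i},\qquad V=\min_{i\in I}\phi_i,
$$

where the minimum is taken statewise. Write $\omega=\omega_t$. By (5), $\omega\ge\delta^3$. For $t-S-1\le i\le t$ we have $\omega\le\omega_i\le2\omega$, because

$$
1\le\frac{\omega_i}\omega\le\beta^{-(S+1)}\Big(\frac t{t-S-1}\Big)^2\le e^{1/3}\Big(\frac{20}{19}\Big)^2<2 .
$$

We first bound the distance from $\phi_i$ to $V$. From $\bar p_{i+1}-\bar p_i=\omega_i\Lambda_i$ we get

$$
\phi_{i+1}-\phi_i=\omega_i(\Lambda_i-\lambda).
$$

Sum this identity between $i$ and a minimizing index. Using $\Lambda_l\ge\Lambda_i$ for $l\ge i$, and $\Lambda_l\le\Lambda_i$ for $l<i$, gives

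$$
\phi_i-V\le2\omega S\,|\Lambda_i-\lambda|\qquad(i\in I). \tag{8}
$$

Summing forward from $t-S-1$ and using only $\Lambda_l\ge0$ gives

$$
\phi_{t-S-1}-V\le2\omega(S+1)\lambda . \tag{9}
$$

Next we bound the drift of $V$. For $i\in I$, Lemma 4.1 gives

$$
P_i\phi_{i-1}-\phi_i\ge\lambda\omega_{i-1}-3\eta N\ge\lambda\omega/2,
$$

since $\lambda\omega\ge\delta^{11}\ge6\eta N$. As $V\le\phi_i$, it follows that

$$
P_iV-V\ge\lambda\omega/2-P_i(\phi_{i-1}-V). \tag{10}
$$

Consider an auxiliary MDP with the same transitions and discount $\kappa=1-\frac1{2\tau}$, in which action $e$ at state $v$ has reward

$$
g(e)=\min\Big\{1,\ \frac{2\,(P_eV-V(v))}{\lambda\omega}\Big\}.
$$

Lemma 2.2 applies to the reward vector $g$ of any policy $P$, with $M=1$ and $f=-2V/(\lambda\omega)$. The normalized value of that policy is therefore

$$
(1-\kappa)\sum_{l\ge0}\kappa^lP^lg=(1-\kappa)^2\sum_{i\ge1}\kappa^{i-1}\sum_{l<i}P^lg\le\frac{1+\tau(1-\kappa)}2=\frac34 .
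$$

A finite discounted MDP has an optimal strategy that is deterministic and stationary [Put94]. So the bound $3/4$ also holds for time-dependent strategies.

Apply it to the strategy that starts at $u$, follows the history for $S$ steps, and then uses $P_{t-S}$ forever. By (10) and (8), its expected reward at step $s<S$ is at least $1-4S\,\mathbb E|Y_{s+1}-1|$. By (10) and (9), each later reward is at least $1-4(S+1)$. Hence

$$
\frac34\ \ge\ 1-4S\max_{1\le s\le S}\mathbb E|Y_s-1|-4(S+1)\kappa^S .
$$

The choice of $S$ gives $4(S+1)\kappa^S\le1/8$, and the claim follows. □

**Lemma 4.3** $P_KP_{K-1}\cdots P_{J+1}\Lambda_J\le\delta^2$.

**Proof.** We first show that for $k/2\le t\le K$, the history from any $(u,t)$ satisfies

$$
\mathbb E\sqrt{\Lambda_{t-S}(X_S)}\le(1-\zeta)\sqrt{\Lambda_t(u)}+2\delta^4 . \tag{11}
$$

Put $\xi=3\delta^3$, so that $3\eta N^2S\le\xi\delta^8$. If $\Lambda_t(u)<\delta^8$, Lemma 4.1 and Jensen's inequality bound the left side by $2\delta^4$.

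Otherwise take $s$ from Lemma 4.2. By Lemma 4.1, $\mathbb EY_s\le1+\xi$, and so $\mathbb E(\sqrt{Y_s}+1)^2\le5$. By Cauchy–Schwarz,

$$
\mathbb E(\sqrt{Y_s}-1)^2\ge\tfrac15\big(\mathbb E|Y_s-1|\big)^2\ge4\zeta .
$$

Expanding the square gives $\mathbb E\sqrt{Y_s}\le1+\xi/2-2\zeta$. Over the remaining $S-s$ steps, Lemma 4.1 and Jensen's inequality give

$$
\mathbb E\sqrt{Y_S}\le\mathbb E\sqrt{Y_s+\xi}\le1-2\zeta+\xi/2+\sqrt\xi\le1-\zeta .
$$

This proves (11).

Now start a history at time $K$, and apply (11) to $b=\lfloor k/(2S)\rfloor$ consecutive blocks of $S$ steps. Every block starts at a time at least $k/2$. Let $Z=\Lambda_{K-bS}(X_{bS})$. By (6) and (7),

$$
\mathbb E\sqrt Z\le\delta^4\sqrt{3N}+2\delta^4/\zeta\le3\delta^3,\qquad\text{so}\qquad\mathbb EZ\le\sqrt{3N}\cdot3\delta^3\le6\delta^{5/2}.
$$

By Lemma 4.1, the remaining steps down to time $J$ add at most $3\eta N^2k\le3\delta^{11}$. The total is below $\delta^2$. □

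### 4.2 Correctness of the Algorithm

**Theorem 4.4** *There is an absolute constant $C$ with the following property. Take a $\theta$-lazy MDP with settling time $\tau$ and discount $\beta\in(0,1]$, and any $x_0$ with $\|Lx_0-x_0\|\le1$. Let $0<\epsilon\le1$, and allow $N=\infty$ when $\beta<1$. If*

$$
k\ge C\Big(\frac{\tau^2}\theta+\tau^3\ln^3(2\tau)\Big)\ln\frac{2c_N}\epsilon\qquad\text{and}\qquad N\ge2k,
$$

*then $\|F(N)-x_N\|\le\epsilon$. The algorithm uses $2k+1$ applications of $L$, $O(mk)$ operations and $O(n)$ extra space.*

**Proof.** Put $\delta=\epsilon/(4c_N^2)$. For large enough $C$, the conditions (6) hold.

We begin by shortening the horizon so that (5) holds. For $2k\le N'\le N$,

$$
\|x_N-x_{N'}\|\le c_N-c_{N'},\qquad\|F(N)-F(N')\|\le\beta^{2k}(c_{N-2k}-c_{N'-2k})=c_N-c_{N'} .
$$

Let $N'\ge2k$ be least with $c_N-c_{N'}\le\epsilon/4$. It suffices to show that $\|F(N')-x_{N'}\|\le\delta$. If $N'=2k$, the two vectors are equal. Otherwise

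$$
\epsilon/4<c_N-c_{N'-1}\le\beta^{N'-1}c_N .
$$

Thus $\beta^{N'-1}\ge\epsilon/(4c_N)\ge\delta$. Since $N'\beta^{N'-1}\le c_N$, also $N'\le1/\delta$. We rename $N'$ as $N$, keeping $\delta$ fixed, and use the notation of Section 4.1.

Let $z=x_k+c_Jy_1$ be the vector after the long step. Then

$$
x_{k+J}-z=\sum_{t=1}^J\beta^{t-1}\big(p_t-p_1-(t-1)\eta\big).
$$

Monotonicity of $p_t$ and (7) give

$$
-\eta N^2\le x_{k+J}-z\le N\Lambda_J .
$$

Applying $L^k$ to the left inequality gives $F(N)\le x_N+\eta N^2\le x_N+\delta$.

For the other direction, use the policies $P_{J+1},\dots,P_K$ in the last $k$ iterations. Starting from $x_{k+J}$ they produce exactly $x_N$, and starting from $z$ they produce at most $F(N)$. By Lemma 4.3,

$$
x_N-F(N)\le\beta^kP_K\cdots P_{J+1}(x_{k+J}-z)\le N\delta^2\le\delta .\qquad\square
$$

Exact arithmetic is not needed. Ordinary iterations do not amplify errors, and the long step amplifies them by at most $1+2c_N$. So $O(\log(kc_N/\epsilon))$ fractional bits suffice.

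The theorem also yields near-optimal actions for a finite horizon $N$. With $t$ stages to go, compute $x_{t-1}$ to accuracy $\epsilon/(2c_N)$ and act greedily. Each such action is within $\epsilon/c_N$ of the best, so the total discounted loss is at most $\epsilon$. Any stage of an $\epsilon$-optimal strategy can thus be computed on demand, without computing the other stages.

For an infinite horizon the algorithm can supply the laziness itself, by the standard aperiodicity transformation [Put94].

**Corollary 4.5** *Let $T$ be the Bellman operator of any MDP, lazy or not, with settling time $\tau$ and discount $\gamma\in[1/2,1)$. Let $\|Tx_0-x_0\|\le1$. Run $x\leftarrow x+\alpha(Tx-x)$ with $\alpha=1/2$ in every step except the middle one, where $\alpha=1/(1-\gamma)$. Then $O\big(\tau^3\ln^3(2\tau)\ln\frac2{\epsilon(1-\gamma)}\big)$ steps give the optimal values to within $\epsilon$.*

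**Proof.** The map $L=(I+T)/2$ is a Bellman operator with discount $(1+\gamma)/2$ and transitions $(I+\gamma P)/(1+\gamma)$. It has the same fixed point as $T$ and is $1/2$-lazy. By Lemma 2.1(c), $3\tau$ is a settling time. Apply Theorem 4.4 with $N=\infty$ and $c_\infty=2/(1-\gamma)$. □

On a DMDP we may take $\tau=n$. A fixed schedule of step sizes therefore makes value iteration polynomial at all states, including those off the optimal cycles.

## 5 On Discounted Deterministic MDPs

Madani [Mad02, Section 7] suggested that $O(n^2)$ iterations of plain value iteration, from any initial vector, might find approximately optimal cycles in a discounted DMDP. His cycle-removal argument can be adapted to give exactly optimal cycles.

Let $\beta<1$, and view actions as edges. For an edge $e$ from $u$ to $v$, define its *loss*

$$
\ell(e)=x_\infty(u)-r(e)-\beta x_\infty(v)\ge0 .
$$

A policy is optimal exactly when all its edges have zero loss. Call a cycle *optimal* if all its edges have zero loss, that is, if it belongs to an optimal policy.

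**Theorem 5.1** *Run plain value iteration on a discounted DMDP, from any initial vector and with any tie-breaking. A vertex on an optimal cycle of length $d$ chooses a zero-loss edge in every iteration $t\ge nd$. Every policy visited in an iteration $t\ge n^2$ contains an optimal cycle.*

**Proof.** Put $z_t=\beta^{-t}(x_t-x_\infty)$. Then $z_t(u)$ is the maximum of $z_{t-1}(v)-\beta^{-t}\ell(e)$ over edges $e$ from $u$ to $v$. So $z_t(u)$ is the maximum of

$$
z_0(u_0)-\sum_{s=1}^t\beta^{-s}\ell(e_s)
$$

over walks $u=u_t,u_{t-1},\dots,u_0$, where $e_s$ goes from $u_s$ to $u_{s-1}$. The edge chosen by $u$ in iteration $t$ is the first edge $e_t$ of some maximizing walk.

Suppose $u$ lies on an optimal cycle of length $d$, and $t\ge nd$. Two of the indices $t,t-d,\dots,t-nd$, say $i>j$, have $u_i=u_j$. Delete the edges $e_i,\dots,e_{j+1}$, and begin the walk with $(i-j)/d$ turns around the optimal cycle. The length and the end vertex are unchanged, and the new edges have zero loss. The edges $e_t,\dots,e_{i+1}$ move to smaller indices, where their weights $\beta^{-s}$ are strictly smaller. The edge $e_t$ is either deleted or moved, so $\ell(e_t)>0$ would make the new walk strictly better. Hence $\ell(e_t)=0$.

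For the second claim, take a sink strongly connected component of the graph of zero-loss edges. Every vertex has a zero-loss edge, so every vertex of this component lies on an optimal cycle. For $t\ge n^2$ all of them choose zero-loss edges. These edges stay in the component, and so contain a cycle. □

## 6 Limits of Fast-Forwarding

Some aperiodicity assumption is needed for finite horizons. The following reduction uses the classical encoding of assignments by residues [SM73].

**Proposition 6.1** *Without laziness, approximating $x_N$ to inverse polynomial accuracy is NP-hard, even when the settling time is polynomial in the input size.*

**Proof.** Take a 3-CNF formula, and assign the first primes to its variables. An integer $j$ encodes the assignment in which a variable is true exactly when its prime divides $j$. For each clause, build a deterministic cycle whose length is the product of the primes of its variables. Give position $j$ of the cycle terminal reward 1 if $j$ satisfies the clause, and 0 otherwise.

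Add a start state with terminal reward 0 and two actions: wait, or jump to position 0 of a uniformly random cycle. Let all action rewards be zero, let $\beta=1$, and let $N$ be the product of all the primes. The controller can jump so that any $j\in\{0,\dots,N-1\}$ steps remain. By the Chinese remainder theorem, the value of the start state is the largest fraction of clauses that can be satisfied together. By Lemma 2.1(a), the length of the longest cycle is a settling time. □

If every action of these instances instead stalls with an inverse polynomial probability, Lemma 2.1(c) and Theorem 4.4 give a polynomial algorithm.

The term $\tau^2\log(N/\epsilon)$ is also necessary for the algorithm of Fig. 1.

**Proposition 6.2** *For $n\ge3$ there is an undiscounted $1/2$-lazy MDP with settling time $2n$ on which, for $N\ge\max(n^3,4k)$ and $\epsilon\le1$, the bound $\|F(N)-x_N\|\le\epsilon$ requires $k=\Omega(n^2\log(N/\epsilon))$.*

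**Proof.** Take a directed $n$-cycle with zero rewards, on which each step advances with probability $1/2$. Let $x_0(u)=\cos(2\pi u/n)$. This is the real part of an eigenvector with eigenvalue $z=(1+e^{2\pi\mathrm i/n})/2$, where $|z|=\cos(\pi/n)$ and $|z-1|=\sin(\pi/n)$. The error at $u$ is the real part of

$$
z^{2k}\big(1+(N-2k)(z-1)-z^{N-2k}\big)e^{2\pi\mathrm iu/n}.
$$

For some $u$, the real part is at least half the modulus. Hence

$$
\epsilon\ge\tfrac12\cos^{2k}(\pi/n)\,(N/n-2)\ge\tfrac13\cos^{2k}(\pi/n)\,N^{2/3}.
$$

Taking logarithms gives the claim. □

## 7 Discussion

On lazy MDPs, the two vectors $x_k$ and $x_{k+1}$ let us recover every later iterate up to the horizon with $k$ further iterations. This holds even when the visited policy continues to change. Long horizons, discounts near one and near ties between rewards then cost only a logarithmic factor. Slow settling remains an obstacle: $\tau$ can be exponential in the input size, so Theorem 4.4 does not give a polynomial algorithm for all lazy MDPs.

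Our bounds leave a gap between $\tau^2$ and $\tilde O(\tau^3)$. The extra factor comes from Lemma 4.2, and we do not know whether it is necessary. It is also open whether laziness can be replaced by rapid aperiodic mixing of all policies. Finally, both halves of the proof use the fact that $L$ is a maximum of affine maps. Two-player games lack this property, and we do not know what a schedule of long steps can achieve for them.

## References

[AC11] B. Andrews and J. Clutterbuck. Proof of the fundamental gap conjecture. *J. Amer. Math. Soc.* 24, 2011.

[Ber95] D. P. Bertsekas. Generic rank-one corrections for value iteration in Markovian decision problems. *Oper. Res. Lett.* 17, 1995.

[BKN+19] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019.

[GK03] C. W. Gear and I. G. Kevrekidis. Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum. *SIAM J. Sci. Comput.* 24, 2003.

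[LR25] J. Lee and E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913, 2025.

[LW98] L. Lovász and P. Winkler. Mixing times. In *Microsurveys in Discrete Probability*, AMS, 1998.

[Mac66] J. MacQueen. A modified dynamic programming method for Markovian decision problems. *J. Math. Anal. Appl.* 14, 1966.

[Mad02] O. Madani. Polynomial value iteration algorithms for deterministic MDPs. *UAI*, 2002. arXiv:1301.0583.

[MTZ10] O. Madani, M. Thorup and U. Zwick. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. *ACM Trans. Algorithms* 6, 2010.

[MW77] T. E. Morton and W. E. Wecker. Discounting, ergodicity and convergence for Markov decision processes. *Management Sci.* 23, 1977.

[PT87] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.* 12, 1987.

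[Put94] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[SF79] P. J. Schweitzer and A. Federgruen. Geometric convergence of value-iteration in multichain Markov decision problems. *Adv. Appl. Probab.* 11, 1979.

[SM73] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

[SWWY18] A. Sidford, M. Wang, X. Wu and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*, 2018.

[SX20] R. Song and K. Xu. Temporal concatenation for Markov decision processes. arXiv:2004.11555, 2020.

[ZC25] M. Zurek and Y. Chen. Faster fixed-point methods for multichain MDPs. arXiv:2506.20910, 2025.
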